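# For Generic Targets, Every Transport Map Is a Limit of Local Minimizers of Regularized Distribution Matching Distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized Distribution Matching Distillation (RDMD) adds a small transport cost to a diffusion distillation loss. Its global minimizers converge to the optimal transport map as the regularization vanishes. In this work, we ask which maps are limits of its *local* minimizers. Suppose that the loss omits the lowest noise levels, or weights them very lightly, and that the dimension is at least 784. We prove that for a generic smooth positive target density on the cube, *every* map from the source to the target is such a limit, including the most expensive one. Gradient training from an open set of initializations stays near the chosen map forever. In contrast, between isotropic Gaussians the only local minimizer is the global one.

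## 1. Introduction

Unpaired translation is an underdetermined problem. Many maps send a source distribution to a target distribution, and most of them do not preserve the content of the input. A translation method must therefore both fit the target and choose among the maps that fit it.

Distribution Matching Distillation (DMD) (Yin et al., 2023) handles the first task with a one-step generator. For the second, Rakitin et al. (2024) add the transport cost with a small coefficient $\lambda$. They show that the global minimizer of the resulting RDMD objective tends to the optimal transport (OT) map as $\lambda\to0$. They compare this with ridge regression, and illustrate on a Gaussian example how the penalty reduces a manifold of minima to one point.

In ridge regression, an arbitrarily small penalty removes all competing minima, so gradient descent performs the selection by itself. The RDMD objective is not convex in the generator. This raises a question: **which transport maps does the penalty actually eliminate from the landscape?**

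In this work, we show that it may eliminate none. As our main contributions, we

1. Prove that, for a generic smooth target in image dimensions and a loss that neglects low noise, stable local minimizers accumulate at every transport map as $\lambda\to0$;
2. Show that the gradient flow stays near any prescribed transport map for an open set of initializations;
3. Prove that the Gaussian example has a single local minimizer, even among nonlinear generators.

## 2. Background

### 2.1. Distribution matching

Let $\gamma_s$ be the density of $\mathcal N(0,sI)$ on $\mathbb R^d$, and write $\rho_s=\rho*\gamma_s$. A noise schedule $\sigma_t$ and a weighting $\omega_t$ define a measure $w$, the image of $\omega_t\,dt$ under $t\mapsto\sigma_t^2$. The DMD loss and its potential are

$$D(\rho\|\nu)=\int \mathrm{KL}(\rho_s\|\nu_s)\,w(ds),\qquad \Phi_{\rho,\nu}=\int\gamma_s*\log\frac{\rho_s}{\nu_s}\,w(ds).$$

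The field $\nabla\Phi_{\rho,\nu}$ is the averaged difference between the fake and the real score.

### 2.2. Transport regularization

Let $\mu$ be the source and $\nu$ the target. A *transport map* is a measurable $S$ with $S_\#\mu=\nu$. RDMD minimizes

$$\mathcal L^\lambda(G)=D(G_\#\mu\|\nu)+\lambda\,\mathbb E_\mu|x-G(x)|^2 .$$

Norms of generators are taken in $L^2(\mu)$ or $L^\infty(\mu)$. With exact scores and an unconstrained generator, training is the gradient flow

$$\partial_\tau G_\tau=-\nabla\mathcal L^\lambda(G_\tau),\qquad \nabla\mathcal L^\lambda(G)=\nabla\Phi_{G_\#\mu,\nu}\circ G+2\lambda(G-\mathrm{id}).\tag{1}$$

## 3. Methodology

### 3.1. Stable local minimizers

The flow (1) is continuous in the uniform norm, so we use that norm to define locality.

**Definition 3.1.** A generator $G$ is a *local minimizer* if there is $c>0$ such that $\mathcal L^\lambda(H)\ge\mathcal L^\lambda(G)$ whenever $\|H-G\|_\infty\le c$. It is *stable* if $c$ can be chosen so that, for these $H$,
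$$\mathcal L^\lambda(H)\ge\mathcal L^\lambda(G)+c\|H-G\|_2^2.$$

We build such generators from the following configurations.

**Definition 3.2.** A finitely supported probability measure $\rho$ is a *trap* for $\nu$ if $\nabla\Phi_{\rho,\nu}=0$ and $\nabla^2\Phi_{\rho,\nu}\succ0$ at every atom of $\rho$.

Each atom of a trap lies at the bottom of a well of the potential. When $\lambda$ is small, the transport cost cannot pull an output out of its well, whichever input produced it.

### 3.2. Analysis of the landscape

Let $Q=[-1,1]^d$. Let $\mathcal T$ be the space of smooth, strictly positive probability densities on $Q$, with the $C^\infty$ topology. It is a Baire space, and *generic* means belonging to a countable intersection of dense open subsets.

We assume that $w$ decays rapidly at zero noise (Assumption A.1). This covers every finite weighting on noise levels $0<\sigma_{\min}\le\sigma_t\le\sigma_{\max}$, and Yin et al. (2023) train DMD with such a cutoff. It also covers $\sigma_t=t$ with $\omega_t=\exp(-e^{1/t})$, which meets the hypotheses of the convergence theorem of Rakitin et al. (2024).

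**Theorem 3.3.** *Let $d\ge784$ and let $w$ satisfy Assumption A.1. For a generic $\nu\in\mathcal T$, every source density $\mu$ with bounded support, and every transport map $S$, there are stable local minimizers $G_S^\lambda$ of $\mathcal L^\lambda$, defined for all small $\lambda>0$, such that*
$$\|G_S^\lambda-S\|_\infty\xrightarrow[\lambda\to0]{}0 .$$

Appendix A proves a stronger statement, which is uniform in $S$ and also covers the flow (1).

The target is fixed as $\lambda\to0$. It need not have separated modes: it can be strongly log-concave and arbitrarily $C^\infty$-close to uniform. The failure is also invisible in the output distribution, which converges to $\nu$.

As an example, take such a nearly uniform $\nu$, and let $\mu$ be its reflection through the origin. The OT map is close to the identity in $L^2(\mu)$. The map $S(x)=-x$, which turns an image into its negative, has the *largest* possible transport cost. Both are limits of stable local minimizers.

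## 4. Related work

**Selection of the OT map.** The convergence theorem of Rakitin et al. (2024) concerns global minimizers. Dumont et al. (2026) prove convergence of a gradient flow to the OT map by constraining the flow to the set of optimal maps. Theorem 3.3 shows that, in our setting, a vanishing penalty cannot replace such a constraint.

**Landscapes of distribution matching.** Boufadène & Vialard (2023) exclude non-global local minima for the Coulomb discrepancy. Rosenzweig et al. (2026) study critical points for energy kernels. Logarajah et al. (2026) show that, for the Gaussian kernel on the line, local minimizers with many weighted particles are accurate. Stable atomic equilibria of interaction energies appear in Fellner & Raoul (2010).

The closest negative result we know is due to Choi & Seo (2026). For the sliced Wasserstein loss, they construct a smooth positive target with a stable spurious critical point. Like them, we prescribe a potential and solve for the target. Our question requires more: infinitely many traps must accumulate at one target. We obtain this for generic targets.

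**Cubature and moment matching.** Error-correcting codes were used for cubature by Kuperberg (2006). Lemma A.4 uses the Lee-metric codes of Roth & Siegel (1994) and their argument through Newton's identities. Lemma A.7(i) is the standard moment-matching bound for Gaussian mixtures (see Wu & Yang, 2020).

## 5. Toy example

Rakitin et al. (2024) plot the loss between two isotropic Gaussians over a two-parameter family of linear generators and observe a single minimum. Their observation extends to all generators, in every dimension.

**Theorem 5.1.** *Let $\mu=\mathcal N(0,I)$, $\nu=\mathcal N(0,b^2I)$ and $\lambda>0$, and let $w$ satisfy Assumption A.1. The only local minimizer of $\mathcal L^\lambda$ among square-integrable generators is the global one. It is $G(x)=ax$, where $a$ is the unique positive solution of*
$$2\lambda\Big(\frac1a-1\Big)=\int\Big(\frac1{b^2+s}-\frac1{a^2+s}\Big)w(ds).$$

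The proof is in Appendix B. Thus, with the same weighting and dimension, the penalty selects one map in the Gaussian example and excludes none for a generic target on the cube.

## 6. Discussion and limitations

In this paper, we showed that the selection principle behind RDMD holds for local minimizers between Gaussians, but can fail completely for generic smooth targets.

The result is qualitative. Our wells are extremely shallow, and we do not claim that they matter at practical values of $\lambda$ or capture standard initializations. The theorem does not decide the case of any explicit target, such as the uniform density. It does not cover weightings that are bounded below, polynomial or log-normal near zero noise. Finally, the threshold 784 comes from a dimension count and is probably far from sharp.

# A. Theory

## A.1. Proof outline

Gaussian smoothing damps moments of degree $j$ by roughly $j^{-j/2}$. This turns the construction of traps into a problem about polynomials. There are four steps.

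1. We find an atomic measure that nearly matches a given density up to degree $27.8m$, and a polynomial $u$ of degree only $27m$ with a well at every atom (Section A.4).
2. The gap between these degrees lets us perturb the density slightly so that the potential is almost a positive multiple of $u$. This gives a trap (Section A.5).
3. The wells survive small changes of the target (Section A.6).
4. Baire's theorem then gives targets with wells at arbitrarily fine resolution. Any transport map can be rounded to these wells (Section A.7).

## A.2. Assumptions and theorem statement

**Assumption A.1.** The weighting $w$ is a nonzero finite measure on a bounded interval $(0,\bar s]$. For every $A>0$ and all sufficiently small $t>0$,
$$\int_{(0,t]}s^{-2}\,w(ds)\le\exp(-t^{-A}).$$

**Theorem A.2.** *Let $d\ge784$ and let $w$ satisfy Assumption A.1. A generic $\nu\in\mathcal T$ has the following property. For every source density $\mu$ with bounded support and every $\varepsilon>0$, there is $\lambda_0>0$ such that, for all $\lambda\in(0,\lambda_0]$ and all transport maps $S$:*

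1. *$\mathcal L^\lambda$ has a stable local minimizer $G$ with $\|G-S\|_\infty\le\varepsilon$.*
2. *There is an open ball in $L^2(\mu)$, independent of $\lambda$, such that the flow (1) started at any bounded generator in this ball satisfies $\mu(|G_\tau-S|>\varepsilon)\le\varepsilon$ for all $\tau\ge0$.*

Theorem 3.3 follows by letting $\varepsilon$ decrease slowly with $\lambda$. The ball in part 2 contains smooth generators, since these are dense in $L^2(\mu)$.

## A.3. Theoretical background

Let $\mathcal P_j$ be the real polynomials of total degree at most $j$, and let $\|f\|=\sup_Q|f|$. A function is *flat* at a point if its value, gradient and Hessian vanish there. We use the following classical results. For the first two, see DeVore & Lorentz (1993).

- **Markov.** For $f\in\mathcal P_j$ with $j\ge1$, we have $\|\partial_if\|\le j^2\|f\|$. Consequently $\|f\|\le Cj^d\|f\|_{L^2(Q)}$.
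- **Bernstein.** In one variable, $f\in\mathcal P_j$ satisfies $|f(\zeta)|\le\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^j\|f\|$ on $\mathbb C$. Bounding coefficients by Cauchy's formula gives $|f(\zeta)|\le C^j(1+|\zeta|)^j\|f\|$ on $\mathbb C^d$.
- **Remez** (Brudnyi & Ganzburg, 1973). For $f\in\mathcal P_j$ and $E\subset Q$ of positive volume, $\|f\|\le(4d|Q|/|E|)^j\sup_E|f|$.
- **Tchakaloff** (Bayer & Teichmann, 2006). Take a finite positive measure on a compact set, and an $N$-dimensional space of continuous functions containing the constants. Some positive measure with at most $N$ atoms in that set has the same integrals on this space.
- **Nagura** (1952). For $d\ge25$ there is a prime in $[d,1.2d]$.
- **Brenier** (1991). Between measures with finite second moments, the first having a density, the optimal quadratic coupling is given by a monotone map.

We also use $\int(\sqrt f-\sqrt g)^2\le\mathrm{KL}(f\|g)\le\int(f-g)^2/g$ for probability densities.

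**Lemma A.3.** *For probability measures with finite second moments, the following hold.*

(a) *We have $D(H_\#\mu\|G_\#\mu)\le C\|H-G\|_2^2$ and*
$$D(\rho'\|\nu)=D(\rho\|\nu)+\int\Phi_{\rho,\nu}\,d(\rho'-\rho)+D(\rho'\|\rho).\tag{2}$$

(b) *The map $\rho\mapsto\Phi_{\rho,\nu}$ is continuous from the weak topology to $C^2_{\rm loc}$. If $\nu,\nu'\in\mathcal T$ and $\|\log(\nu'/\nu)\|\le\delta$, then replacing $\nu$ by $\nu'$ changes $D(\rho\|\nu)$ by at most $C\delta$, and $\Phi_{\rho,\nu}$ by at most $C\delta$ in $C^2$.*

(c) *If $\nu\in\mathcal T$ and $G$ is bounded, then $|\nabla\Phi_{G_\#\mu,\nu}|\le C(1+\|G\|_\infty)$. If $\mu$ has bounded support, (1) has a unique global $C^1$ solution in $L^\infty(\mu)$ from every bounded generator. Along it, $\frac d{d\tau}\mathcal L^\lambda=-\|\nabla\mathcal L^\lambda\|_2^2$.*

*Proof.* If a fixed ball carries half the mass of $\rho$, then $|\log\rho_s(z)|\le C(1+|z|^2)/s$. So all terms in (2) are finite, and (2) follows by splitting the logarithm. Joint convexity bounds the KL divergence at level $s$ by $\|H-G\|_2^2/(2s)$. This proves (a).

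For (b), put the derivatives on $\gamma_s$. Two derivatives cost a factor $C/s$. Weak convergence of $\rho$ gives pointwise convergence of $\rho_s$, and dominated convergence applies because $\int s^{-2}w(ds)<\infty$. For the second claim, note that $|\log(\nu_s'/\nu_s)|\le\delta$.

For (c), Tweedie's formula gives $\nabla\log(G_\#\mu)_s(z)=(M_G(z)-z)/s$, where
$$M_G(z)=\mathbb E[G\gamma_s(z-G)]\,/\,\mathbb E[\gamma_s(z-G)].$$
We have $|M_G|\le\|G\|_\infty$, and the same formula holds for $\nu$. This gives the gradient bound. On bounded sets of generators, the derivatives of $M_G(z)$ in $G\in L^\infty$ and in $z$ are at most $C(1+|z|)/s$. So the vector field in (1) is locally Lipschitz with linear growth. The energy identity follows from (a). ∎

## A.4. A cubature formula supported in polynomial wells

Let $\mathfrak a(y)=\prod_i(\pi\sqrt{1-y_i^2})^{-1}$ be the arcsine density on $Q$. Let $T_j$ be the Chebyshev polynomials and $T_\alpha(y)=\prod_iT_{\alpha_i}(y_i)$. The next lemma is the only place where the bound on $d$ is used.

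**Lemma A.4.** *For $d\ge784$ there are $a_1,\dots,a_M\in Q$ such that $\frac1M\sum_jf(a_j)=\int f\mathfrak a$ for all $f\in\mathcal P_{27}$, and*
$$\dim\mathcal P_{25}>M\tbinom{d+2}2.$$

*Proof.* Take a prime $p\in[d,1.2d]$. To each $P\in\mathbb F_p[X]$ of degree at most 13, attach the point $(\cos(2\pi P(i)/p))_{i=1}^d$. This gives $M=p^{14}$ points, counted with multiplicity.

We must show that $T_\alpha$ has average zero on these points when $0<|\alpha|\le27$. Expand the cosines into exponentials. The term with frequency $\xi=(\pm\alpha_i)_i$ has average zero unless
$$\sum_i\xi_i\,i^l\equiv0\pmod p,\qquad l=0,\dots,13.$$
Suppose these congruences hold. Since $|\sum_i\xi_i|\le27<p$, we have $\sum_i\xi_i=0$. The positive and negative parts of $\xi$ thus describe two disjoint nonempty multisets in $\mathbb F_p$ of the same size, at most 13. Their first 13 power sums agree. Newton's identities force the multisets to coincide, a contradiction.

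Finally, $\binom{d+25}{25}/\binom{d+2}2\ge2d^{23}/25!>(1.2d)^{14}$, because $1.2^{14}\cdot25!/2<10^{26}<784^9$. ∎

**Lemma A.5.** *Suppose $\dim\mathcal P_K>N\binom{d+2}2$. Let $a_1,\dots,a_N\in Q$ and $0<\delta<1$. Choose $z_j$ independently and uniformly in $Q\cap(a_j+[-\delta,\delta]^d)$. With probability at least $1/2$, there are $P_1,\dots,P_N\in\mathcal P_K$ such that $P_j(z_j)=1$, $P_j$ is flat at $z_i$ for $i\ne j$, and $\|P_j\|\le(CN\delta^{-d})^K$.*

*Proof.* Condition on all points except $z_j$. Flatness at a point is $\binom{d+2}2$ linear conditions, so some $P\in\mathcal P_K$ with $\|P\|=1$ is flat at all of them. By Remez, $|P(z_j)|\le t^K$ has probability at most $4d2^dt\delta^{-d}$. Choose $t$ so that this equals $1/(2N)$. Set $P_j=P/P(z_j)$ and take a union bound. ∎

From now on $m\to\infty$ through multiples of 5, constants do not depend on $m$, and
$$k=27m,\qquad q=27.4m,\qquad n=27.8m.$$

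**Lemma A.6.** *Fix a polynomial $\nu^0\in\mathcal T$ and $A>2$. For large $m$ there are a finitely supported probability measure $\rho$ on $Q$ and $u\in\mathcal P_k$ such that:*

1. *$|\int f\,d(\rho-\nu^0)|\le Cm^{2-A}\|f\|$ for all $f\in\mathcal P_n$;*
2. *$\nabla u=0$ and $\nabla^2u\succeq I$ at every atom, and $\|u\|\le m^{o(m)}$;*
3. *every atom is at distance at least $e^{-m}$ from $\partial Q$.*

*Proof.* Put $\delta=m^{-A}$ and $\mathbf T(y)=(T_m(y_i))_{i=1}^d$. The map $\mathbf T$ preserves $\mathfrak a$.

**Step 1: bulk nodes.** Apply Lemma A.5 with $K=25$ to the points of Lemma A.4. With probability tending to one, all coordinates of all $z_j$ have modulus at most $1-\delta^2$. Fix an outcome with both properties. The *bulk nodes* are the $m^d$ preimages under $\mathbf T$ of each $z_j$. By Markov, they are at distance at least $\delta^2/m^2$ from $\partial Q$.

The polynomial $U(z)=\frac12\sum_jP_j(z)|z-z_j|^2$ has degree at most 27, with gradient zero and Hessian $I$ at every $z_j$. At a bulk node,
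$$T_m'(y_i)^2=m^2\,\frac{1-T_m(y_i)^2}{1-y_i^2}\ge\delta^2.$$
Hence $u_1=\delta^{-2}U\circ\mathbf T\in\mathcal P_k$ has gradient zero and Hessian at least $I$ at the bulk nodes, and $\|u_1\|\le m^C$.

For a polynomial $g$ of degree less than $28m$, let $\bar g(z)$ be its average over $\mathbf T^{-1}(z)$. The roots of $T_m(y)=\cos\phi$ are $\cos((\phi+2\pi l)/m)$, $0\le l<m$. So averaging sends $T_\alpha$ to $T_{\alpha/m}$ if $m$ divides every $\alpha_i$, and to zero otherwise. Therefore $\bar g\in\mathcal P_{27}$, $\|\bar g\|\le\|g\|$ and $\int\bar g\mathfrak a=\int g\mathfrak a$. Lemma A.4 and Markov give
$$\Big|\frac1{Mm^d}\sum_{y\text{ bulk}}g(y)-\int g\mathfrak a\Big|\le C\delta\|g\|.\tag{3}$$

**Step 2: change of weight.** Let $J=\lceil\sqrt m\rceil$, $c_l=4^{-l}\binom{2l}l$, and
$$\chi(y)=\prod_i\Big(\pi(1-y_i^2)\sum_{l<J}c_ly_i^{2l}\Big).$$
The $c_l$ decrease, and $\sum_lc_lt^{2l}=(1-t^2)^{-1/2}$. Hence, in the interior of $Q$,
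$$0\le\chi\le\pi^d,\qquad0\le1-\chi\mathfrak a\le\sum_iy_i^{2J}.$$
For $f\in\mathcal P_n$ and large $m$, the degree of $f\nu^0\chi$ is less than $28m$. Give each bulk node $y$ the weight $\nu^0(y)\chi(y)/(Mm^d)$. By (3), these nodes integrate $f$ against $\nu^0\chi\mathfrak a$ with error at most $C\delta\|f\|$.

It remains to treat the nonnegative density $\nu^0(1-\chi\mathfrak a)$. Put $\eta=m^{-1/4}$. Outside the layer $\{\max_i|y_i|\ge1-\eta\}$, this density is at most $Ce^{-2m^{1/4}}$, and we discard it.

**Step 3: few boundary nodes suffice.** Split the layer into $2d$ pieces, each inside a slab such as $Q\cap\{y_1\ge1-\eta\}$. By Bernstein, $|f|\le e^{Cn\sqrt\eta}\|f\|$ when $y_1$ is in the complex disc $|y_1-1|\le2\eta$ and the other coordinates are in $[-1,1]$.

Keep the first $L=\lceil m^{0.9}\rceil$ terms of the Taylor expansion of $f$ in $y_1$ at 1. On the slab, the error is at most
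$$2^{1-L}e^{Cm^{7/8}}\|f\|\le\delta\|f\|.$$
The truncations lie in a space of dimension at most $L(n+1)^{d-1}$. Apply Tchakaloff to this space on each piece. We obtain $N=O(m^{d-0.1})$ positively weighted nodes that integrate $f$ against the remaining density with error at most $C\delta\|f\|$.

**Step 4: wells at the boundary nodes.** Since $\dim\mathcal P_K\ge K^d/d!$, Lemma A.5 applies to these $N$ nodes with some $K=o(m)$. It gives perturbed nodes $b_j$ and polynomials $\widetilde P_j$ with $\|\widetilde P_j\|\le m^{o(m)}$. By Markov, the perturbation adds at most $Cm^2\delta\|f\|$ to the integration error.

By the count in Lemma A.4, some $W\in\mathcal P_{25}$ with $\|W\|=1$ is flat at all $z_j$. By Remez, the set $\{|W|\le e^{-25m}\}\subset Q$ has volume at most $Ce^{-m}$. Since $\mathfrak a\in L^{3/2}$, its $\mathfrak a$-measure is at most $Ce^{-m/3}$. Since $\mathfrak a\ge\pi^{-d}$, its preimage under $\mathbf T$ has volume at most $Ce^{-m/3}$.

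Consequently, with probability tending to one, every $b_j$ satisfies $|W(\mathbf T(b_j))|\ge e^{-25m}$ and is at distance at least $e^{-m}$ from $\partial Q$. Fix such an outcome for which the $\widetilde P_j$ also exist, and put
$$F_j=\widetilde P_j\cdot\frac{W\circ\mathbf T}{W(\mathbf T(b_j))}.$$
Then $F_j(b_j)=1$ and $\|F_j\|\le m^{o(m)}$. Moreover, $F_j$ is flat at every other node, bulk or boundary.

Let $V_j$ be the second-order Taylor polynomial at $b_j$ of $(\frac12|y-b_j|^2-u_1)/F_j$, and define
$$u=u_1+\sum_jF_jV_j.$$
Each added term has degree at most $25m+K+2\le k$, and Markov gives $\|u\|\le m^{o(m)}$. To second order, $u$ agrees with $u_1$ at bulk nodes and with $\frac12|y-b_j|^2$ at $b_j$.

Finally, taking $f=1$ shows that the total weight is $1+O(m^2\delta)$. Normalizing the weights gives $\rho$. ∎

## A.5. Existence of traps

Put $\beta=m^{-1/2}$. We write $X\lesssim Y$ if $X\le m^{o(m)}Y$, uniformly in the measures and polynomials involved. In particular, factors $C^m$ are absorbed.

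**Lemma A.7.** *Let $\rho,\nu$ be probability measures on $Q$, and let $E=D(\nu\|\rho)^{1/2}$.*

(i) *If $\rho$ and $\nu$ have the same integrals on $\mathcal P_n$, then $E\lesssim\beta^n$.*

(ii) *If $f\in\mathcal P_j$ with $j\in\{k,q\}$, then $|\int f\,d(\nu-\rho)|\lesssim\beta^{-j}\|f\|E$.*

(iii) *There is $P\in\mathcal P_q$ with $\|\Phi_{\rho,\nu}-P\|_{C^2(Q)}\lesssim\beta^qE+\beta^{100m}$.*

*Proof.* By Assumption A.1, there are $s_m>0$ with $1/s_m=m^{o(1)}$ and $\int_{(0,s_m)}s^{-2}w(ds)\le e^{-m^2}$. By the bounds in the proof of Lemma A.3, levels below $s_m$ contribute at most $Ce^{-m^2}$ to $E^2$ and to $\|\Phi_{\rho,\nu}\|_{C^2(Q)}$. In (i) and (iii) we may therefore assume $s\ge s_m$.

(i) Let $\bar y$ be the mean of $\rho$. Jensen's inequality gives $\rho_s(z)\ge e^{-d/(2s)}\gamma_s(z-\bar y)$. Hence
$$\mathrm{KL}(\nu_s\|\rho_s)\le e^{d/(2s)}\iint e^{\langle y-\bar y,y'-\bar y\rangle/s}\,d(\nu-\rho)(y)\,d(\nu-\rho)(y').$$
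The terms of order at most $n$ in the exponential series integrate to zero. The rest is at most
$$4e^{d/(2s)}\sum_{j>n}\frac{(4d/s)^j}{j!}\lesssim\beta^{2n}.$$

(ii) Choose $s\le\bar s$ with $\mathrm{KL}(\nu_s\|\rho_s)\le CE^2$. Put $g(z)=\mathbb Ef(z+i\sqrt sZ)$, where $Z$ is standard Gaussian. Then $\gamma_s*g=f$. Bernstein and the Gaussian moment bound give $\int g^2(\nu_s+\rho_s)\le(Cj)^j\|f\|^2$. The claim follows from
$$\Big|\int g(\nu_s-\rho_s)\Big|^2\le2\int g^2(\nu_s+\rho_s)\cdot\int(\sqrt{\nu_s}-\sqrt{\rho_s})^2.$$

(iii) Put $\varphi_s=\log(\rho_s/\nu_s)$. Both $|\log(\rho_s/\gamma_s)|$ and $|\log(\nu_s/\gamma_s)|$ are at most $C(1+|z|)/s$. Also,
$$\min(\rho_s,\nu_s)\,\varphi_s^2\le4(\sqrt{\rho_s}-\sqrt{\nu_s})^2.$$
Splitting the integral at $|z|=m^{2/3}$ gives
$$\|\varphi_s\|^2_{L^2(\gamma_s)}\le4e^{Cm^{2/3}/s}\,\mathrm{KL}(\nu_s\|\rho_s)+Cs^{-2}e^{-cm^{4/3}}\lesssim\mathrm{KL}(\nu_s\|\rho_s)+\beta^{200m}.$$

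The function
$$(\gamma_s*\varphi_s)(\zeta)=\int\varphi_s(z)\,e^{(\zeta\cdot z-\zeta\cdot\zeta/2)/s}\,\gamma_s(z)\,dz$$
is entire. By Cauchy–Schwarz, its modulus is at most $e^{|\zeta|^2/(2s)}\|\varphi_s\|_{L^2(\gamma_s)}$. Apply Cauchy's estimates on the complex ball of radius $\sqrt{sm}$. On $|\zeta|\le2\sqrt d$, the Taylor remainder after degree $q$ is at most
$$e^{m/2}\|\varphi_s\|_{L^2(\gamma_s)}\sum_{j>q}\Big(\frac{2\sqrt d}{\sqrt{sm}}\Big)^j\lesssim\beta^q\|\varphi_s\|_{L^2(\gamma_s)}.$$
Cauchy's estimates give the same bound in $C^2(Q)$. Integrate in $s$ and use Cauchy–Schwarz. ∎

**Lemma A.8.** *Fix a polynomial $\nu^0\in\mathcal T$ and an integer $\ell\ge0$. There are $\nu^m\in\mathcal T$ with traps $\rho^m$ supported in $Q$, such that $\nu^m\to\nu^0$ in $C^\ell(Q)$ and $\rho^m\to\nu^0$ weakly.*

*Proof.* Take $\rho$ and $u$ from Lemma A.6 with $A=2\ell+2d+3$. Around each atom, take the closed ball of radius $\beta^{m/5}$. For large $m$ these balls lie in $Q$. Let $Y$ be a choice of one point in each ball, and let $\rho_Y$ be obtained by moving the atoms to these points. All estimates below are uniform in $Y$.

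**Step 1: matching moments.** By Markov, $\rho_Y$ still satisfies part 1 of Lemma A.6. Let $\tilde\nu_Y\in\mathcal P_n$ be the polynomial with $\int_Qf\tilde\nu_Y=\int f\,d\rho_Y$ for all $f\in\mathcal P_n$. Testing with $f=\tilde\nu_Y-\nu^0$ gives $\|f\|_{L^2(Q)}^2\le Cm^{2-A}\|f\|$. By Markov,
$$\|\tilde\nu_Y-\nu^0\|_{C^\ell}\le Cm^{2\ell+2d+2-A}=C/m.$$
In particular, $\tilde\nu_Y\in\mathcal T$ for large $m$.

**Step 2: shaping the potential.** Put $\kappa=\beta^{k+n}$. Minimize
$$\mathcal J(\nu)=D(\nu\|\rho_Y)+\kappa\int u\,d(\nu-\rho_Y)$$
over $\nu=\tilde\nu_Y+h$, where $h\in\mathcal P_q$, $\int_Qh=0$ and $\|h\|\le\frac12\min\nu^0$. Note the reversed order of the arguments of $D$.

The admissible $h$ form a compact convex set. The objective is strictly convex in $h$ and jointly continuous in $(Y,h)$. So the minimizer $\nu_Y=\tilde\nu_Y+h_Y$ is unique and continuous in $Y$.

Let $E=D(\nu_Y\|\rho_Y)^{1/2}$. By Lemma A.7(i),
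$$\mathcal J(\nu_Y)\le\mathcal J(\tilde\nu_Y)=D(\tilde\nu_Y\|\rho_Y)\lesssim\beta^{2n}.$$
Part (ii), applied to $u$, then gives $E^2\lesssim\beta^{2n}+\beta^nE$. Thus $E\lesssim\beta^n$. Applying (ii) to $h_Y$ gives
$$\|h_Y\|^2_{L^2(Q)}=\int h_Y\,d(\nu_Y-\rho_Y)\lesssim\beta^{n-q}\|h_Y\|.$$
Hence $\|h_Y\|_{C^\ell}\lesssim\beta^{2m/5}$, and the constraint on $\|h\|$ is inactive.

Write $\Phi=\Phi_{\rho_Y,\nu_Y}$. The derivative of $\mathcal J$ at $\nu_Y$ in a mean-zero direction $h$ is $\int_Q(\kappa u-\Phi)h$. Let $\Pi$ be the orthogonal projection of $L^2(Q)$ onto $\mathcal P_q$. Optimality gives $\Pi\Phi=\kappa(u+c)$ for a constant $c$.

With $P$ from Lemma A.7(iii), we have $\Phi-\Pi\Phi=(I-\Pi)(\Phi-P)$. By Markov, $\Pi$ has norm at most $m^C$ on $C^2(Q)$. Therefore
$$\|\Phi/\kappa-u-c\|_{C^2(Q)}\lesssim\frac{\beta^{q+n}+\beta^{100m}}{\beta^{k+n}}\lesssim\beta^{2m/5}.\tag{4}$$

**Step 3: placing the atoms exactly.** We have $\|u\|_{C^3}\lesssim1$. By (4), on each ball the function $\Phi/\kappa$ has Hessian at least $I/2$, and its gradient at the centre is $o(\beta^{m/5})$. It thus has a unique minimizer in each ball, and this minimizer is interior.

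By Lemma A.3(b), the list of these minimizers depends continuously on $Y$. Brouwer's theorem gives a fixed point $Y$. For this choice, $\rho^m=\rho_Y$ is a trap for $\nu^m=\nu_Y$. The moments of $\rho^m$ converge to those of $\nu^0$, which implies weak convergence on $Q$. ∎

## A.6. Persistence of the wells

**Lemma A.9.** *Let $\rho$ be a trap for $\hat\nu\in\mathcal T$, with atoms $y_j$. For every sufficiently small $r>0$ there are $\theta>0$ and $\delta\in(0,r)$ with the following property. Put $B_j=\overline B(y_j,r)$. Suppose that $\nu\in\mathcal T$ and a compactly supported probability measure $\rho'$ satisfy*
$$\|\log(\nu/\hat\nu)\|<\delta,\qquad\rho'(B_j)\ge\rho(\{y_j\})-\delta\ \text{ for all }j,\qquad D(\rho'\|\nu)\le D(\rho\|\nu)+\delta.$$
*Then $\nabla^2\Phi_{\rho',\nu}\succeq\theta I$ on each $B_j$, and $|\nabla\Phi_{\rho',\nu}(y_j)|\le\theta r/8$.*

*Proof.* Write $\Phi=\Phi_{\rho,\hat\nu}$. Choose $r$ and $\theta$ so that the balls are disjoint and $\nabla^2\Phi\succeq2\theta I$ on them. Take any sequence of pairs $(\nu,\rho')$ satisfying the hypotheses with $\delta\to0$. By Lemma A.3(b), it suffices to show that $\rho'\to\rho$ weakly.

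The same lemma gives $D(\rho'\|\hat\nu)\le D(\rho\|\hat\nu)+o(1)$. Apply the Donsker–Varadhan inequality
$$\int f\rho'_s\le\mathrm{KL}(\rho'_s\|\hat\nu_s)+\log\int e^f\hat\nu_s$$
to $f(z)=|z|^2/(4\bar s)$ and integrate in $s$. This bounds the second moments of $\rho'$, as in the tightness argument of Rakitin et al. (2024).

The function $\Phi$ grows at most linearly, and the mass of $\rho'$ outside the balls tends to zero. By Cauchy–Schwarz, that mass contributes $o(1)$ to $\int\Phi\,d\rho'$. On $B_j$ we have $\Phi\ge\Phi(y_j)$, and $\rho'(B_j)\to\rho(\{y_j\})$. Therefore $\liminf\int\Phi\,d(\rho'-\rho)\ge0$.

Identity (2) now gives $D(\rho'\|\rho)\to0$. By data processing and Pinsker's inequality, $\rho'_{\bar s}\to\rho_{\bar s}$ in total variation. Dividing the characteristic functions by that of $\gamma_{\bar s}$ proves weak convergence. ∎

## A.7. Finish of the proof

*Proof of Theorem A.2.*

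**The generic set.** For $i\ge1$, let $\mathcal O_i$ be the union of the sets
$$\big\{\nu\in\mathcal T:\ \|\log(\nu/\hat\nu)\|<\delta,\quad W_2^2(\nu,\rho)<\tfrac1i\min\nu\big\},$$
where $W_2$ is the quadratic Wasserstein distance. The union runs over all $(\hat\nu,\rho,r,\theta,\delta)$ as in Lemma A.9, with $\rho$ supported in $Q$ and $r<1/i$. Each $\mathcal O_i$ is open. Since polynomial densities are dense in $\mathcal T$, Lemma A.8 shows that $\mathcal O_i$ is dense. Fix $\nu\in\bigcap_i\mathcal O_i$.

**Rounding a transport map.** Take the data witnessing $\nu\in\mathcal O_i$, and let $\Gamma$ be the Brenier map from $\nu$ to $\rho$. We bound its displacement as in Bouchitté et al. (2007).

Work on a set of full measure where $\Gamma$ is monotone, and let $a=|\Gamma(y)-y|>0$. If $y'\in Q$ is within $a/4$ of $(y+\Gamma(y))/2$, then
$$\langle\Gamma(y')-y',y'-y\rangle\ge\langle\Gamma(y)-y',y'-y\rangle\ge3a^2/16.$$
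Since $|y'-y|\le3a/4$, we get $|\Gamma(y')-y'|\ge a/4$. These $y'$ fill a volume at least $c_da^d$, so $a^{d+2}\le C_d/i$.

Choose $i$ so large that $\|\Gamma-\mathrm{id}\|_{L^\infty(\nu)}+r\le\varepsilon$. For a transport map $S$, put $\bar G=\Gamma\circ S$. Then $\bar G_\#\mu=\rho$ and $\|\bar G-S\|_\infty\le\varepsilon-r$.

**Choice of constants.** By Lemma A.3(a,c), every bounded $G_0$ with $\|G_0-\bar G\|_2<\eta\le1$ satisfies
$$\mathcal L^\lambda(G_0)\le D(\rho\|\nu)+C(\eta+\lambda),$$
with $C$ independent of $S$. Choose $\eta,\lambda_0>0$ so that

- $C(\eta+\lambda_0)\le\delta$ and $4\eta^2/r^2\le\delta$;
- $2\lambda_0|y-x|\le\theta r/8$ for all $x\in\operatorname{supp}\mu$ and $y\in\bigcup_jB_j$.

Let $\lambda\le\lambda_0$. Whenever Lemma A.9 applies to $G_\#\mu$, it gives the pointwise bound
$$\langle\nabla\mathcal L^\lambda(G)(x),\,G(x)-\bar G(x)\rangle\ge\theta r^2/8\quad\text{if }\ r/2\le|G(x)-\bar G(x)|\le r.\tag{5}$$

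**Part 2.** Start the flow at such a $G_0$, and let $X=\{|G_0-\bar G|\le r/2\}$. By Chebyshev's inequality, $\mu(X)\ge1-\delta$. We claim that $|G_\tau-\bar G|\le r$ almost everywhere on $X$ for all $\tau$.

The claim holds on a maximal closed interval starting at 0. Suppose this interval ends at a finite time $\tau$. The loss has not increased, so Lemma A.9 applies to $(G_\tau)_\#\mu$. In $L^\infty$ we have
$$G_{\tau+h}=G_\tau-h\nabla\mathcal L^\lambda(G_\tau)+o(h).$$
By (5), the claim persists for all small $h>0$, a contradiction. Since $\delta<\varepsilon$, part 2 follows.

**Part 1.** Define
$$\mathcal K=\{H:\|H-\bar G\|_\infty\le r\},\qquad\mathcal K'=\{G\in\mathcal K:\mathcal L^\lambda(G)\le D(\rho\|\nu)+\delta\}.$$
For $G\in\mathcal K'$ and $H\in\mathcal K$, identity (2) and Lemma A.9 give
$$\mathcal L^\lambda(H)\ge\mathcal L^\lambda(G)+\langle\nabla\mathcal L^\lambda(G),H-G\rangle_{L^2(\mu)}+\tfrac\theta2\|H-G\|_2^2.\tag{6}$$
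If both lie in $\mathcal K'$, exchanging them and adding gives
$$\theta\|H-G\|_2\le\|\nabla\mathcal L^\lambda(H)-\nabla\mathcal L^\lambda(G)\|_2.$$

By the proof of part 2, the flow started at $\bar G$ stays in $\mathcal K'$. The energy identity provides times $\tau_l$ with $\|\nabla\mathcal L^\lambda(G_{\tau_l})\|_2\to0$. Hence $G_{\tau_l}$ is Cauchy in $L^2(\mu)$.

By Lemma A.3, the loss and its gradient are $L^2$-continuous on $\mathcal K$. So the limit $G$ lies in $\mathcal K'$ and has zero gradient. By (5), $\|G-\bar G\|_\infty\le r/2$, so $\mathcal K$ contains a uniform neighbourhood of $G$. By (6), $G$ is a stable local minimizer. It satisfies $\|G-S\|_\infty\le\varepsilon$. ∎

# B. The Gaussian example

*Proof of Theorem 5.1.* Let $G$ be a local minimizer. Put
$$\rho=G_\#\mu,\qquad\Phi=\Phi_{\rho,\nu},\qquad\psi(y)=\tfrac12|y|^2+\Phi(y)/(2\lambda).$$

**Pointwise conditions.** Fix a small vector $h$ and a large $R$. Shift $G$ by $h$ on a set $E\subset\{|G|\le R\}$, and call the new output law $\rho'$. The $\chi^2$ bound and joint convexity give
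$$\mathrm{KL}(\rho'_s\|\rho_s)\le\min\{C_s\mu(E)^2,\ \mu(E)|h|^2/(2s)\}.$$
By dominated convergence, $D(\rho'\|\rho)=o(\mu(E))$ as $\mu(E)\to0$.

Suppose the shift lowered $\Phi(G(x))+\lambda|G(x)-x|^2$ by a fixed amount on a set of positive measure. By (2), shifting on a small subset would lower the loss, which is impossible. Using rational $h$ and continuity, we conclude that $G(x)$ locally minimizes $\psi-\langle x,\cdot\rangle$ for almost every $x$. Thus
$$\nabla\psi(G(x))=x,\qquad\nabla^2\psi(G(x))\succeq0.\tag{7}$$
In particular, $v=\mathbb E|G|^2/d$ is positive.

**Upper bound on $\mathbb E\Delta\psi(G)$.** Let $I_s$ be the Fisher information of $\rho_s$. It satisfies the standard bounds $d/(v+s)\le I_s\le d/s$. Integration by parts and Tweedie's formula give
$$\mathbb E\Delta\Phi(G)=\int\Big(\frac d{b^2+s}-I_s\Big)w(ds),$$
$$\mathbb E\langle G,\nabla\Phi(G)\rangle=\int\Big(\frac{dv}{b^2+s}-d+sI_s\Big)w(ds).$$
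Fubini's theorem applies because $I_s\le d/s$ and $\Delta\log\rho_s\ge-d/s$. It follows that
$$\mathbb E\langle G,\nabla\Phi(G)\rangle-v\,\mathbb E\Delta\Phi(G)=\int\big((v+s)I_s-d\big)w(ds)\ge0.$$
The same expression vanishes for $|y|^2/2$ in place of $\Phi$. By (7) and Cauchy–Schwarz,
$$v\,\mathbb E\Delta\psi(G)\le\mathbb E\langle G,x\rangle\le d\sqrt v.\tag{8}$$

**Lower bound.** By (7) and Sard's theorem, $\det\nabla^2\psi(G(x))>0$ almost everywhere. The area formula for $\nabla\psi$ gives
$$\int\frac{\gamma_v(G(x))}{\det\nabla^2\psi(G(x))}\,dx\le\int\gamma_v=1.$$
Use $\det\nabla^2\psi\le(\Delta\psi/d)^d$ at $G(x)$, and apply Jensen's inequality twice with respect to $\mu=\gamma_1$:
$$0\ge\mathbb E\log\frac{\gamma_v(G)}{\gamma_1(x)}-d\log\frac{\mathbb E\Delta\psi(G)}d=-\frac d2\log v-d\log\frac{\mathbb E\Delta\psi(G)}d.$$
Hence $v\,\mathbb E\Delta\psi(G)\ge d\sqrt v$. Equality therefore holds in (8), which forces $G(x)=ax$ with $a=\sqrt v$.

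Substituting into (7) gives the equation of the theorem. Its left side decreases from $+\infty$ to $-2\lambda$, and its right side increases to a positive limit. So it has exactly one solution.

For this $a$, we have $\psi(y)=|y|^2/(2a)+\text{const}$, so $ax$ minimizes $\psi-\langle x,\cdot\rangle$ globally. By (2), $G(x)=ax$ is the global minimizer. ∎
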